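\documentclass[letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage[capitalize,noabbrev]{cleveref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\opt}{^\star}
\newcommand{\tr}{^{\top}}
\newcommand{\reg}[1]{\mathsf{#1}}
\DeclareMathOperator{\VaR}{VaR}
\DeclareMathOperator{\CVaR}{CVaR}
\DeclareMathOperator{\EVaR}{EVaR}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Undecidability of Risk-averse MDPs\\ with VaR, CVaR, and Discounted EVaR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite MDPs with static risk objectives are usually solved by discretization, and it has been unclear whether exact algorithms exist. We show that for the most common objectives they do not. Under the \emph{total reward criterion}, it is undecidable whether the optimal Value at Risk (VaR) or Conditional Value at Risk (CVaR) of a transient MDP exceeds a given number, and the optimal VaR cannot even be approximated. Under the \emph{discounted criterion}, the same question is undecidable for CVaR and for Entropic Value at Risk (EVaR) at every rational discount factor, and for VaR unless the discount factor is the reciprocal of an integer. These results hold at every rational risk level and with a fixed number of states. Total-reward EVaR, in contrast, is decidable. Our construction also shows that the quantitative termination problem for one-counter MDPs is undecidable.
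\end{abstract}

\section{Introduction}

A finite Markov decision process (MDP) with an expected-reward objective can be solved exactly by linear programming \citep{Puterman2005}. Risk-averse MDPs replace the expectation of the return by a risk measure, most often Value at Risk (VaR), Conditional Value at Risk (CVaR), or Entropic Value at Risk (EVaR). The general algorithms for these objectives discretize the accumulated reward or a risk parameter, and they return approximations.

\citet{Su2024} show that one such objective has a particularly simple structure. Under the total reward criterion (TRC), EVaR has a stationary optimal policy in transient MDPs, even when rewards take both signs. Discounted EVaR needs time-dependent policies \citep{Hau2023}, and VaR and CVaR need history-dependent ones \citep{Bauerle2011}. On this basis, \citet{Su2024} argue for EVaR over VaR and CVaR, and for TRC over discounting. Complicated policies, however, do not rule out exact algorithms. In this paper, we ask which of these objectives can be solved exactly by any algorithm at all.

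\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Risk measure & Discounted & TRC \\
\midrule
$\E$ & decidable & decidable \\
\midrule
EVaR & \textbf{undecidable} (Theorem~\ref{thm:disc}) & decidable (Proposition~\ref{prop:evar}) \\
CVaR & \textbf{undecidable} (Theorem~\ref{thm:disc}) & \textbf{undecidable} (Theorem~\ref{thm:trc}) \\
VaR & \textbf{undecidable} (Theorem~\ref{thm:discvar}) & \textbf{undecidable} (Theorem~\ref{thm:trc}) \\
\bottomrule
\end{tabular}
\caption{Deciding whether the optimal value exceeds a rational threshold. The entries hold for all fixed rational risk levels and discount factors $\gamma$ in $(0,1)$, except that discounted VaR requires $1/\gamma\notin\mathbb{N}$.}
\label{tab:main}
\end{table}

Our main contribution is the answer in \cref{tab:main}: \emph{of the six risk-averse objectives, only EVaR-TRC is decidable}. For the other five, no algorithm compares the optimal value with a threshold, and no algorithm finds an optimal first action. The MDPs in our reductions are finite and fully observable, and they have a single reward function. Our results concern exact solutions and are consistent with the known approximation schemes. The exception is VaR-TRC, whose value we show to be inapproximable.

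The closest earlier results are due to \citet{Piribauer2020,Piribauer2024}. They prove that total-reward CVaR, quantile queries, and several related problems with integer rewards are at least as hard as the Positivity problem for linear recurrences, which leaves their decidability open. One of these problems is the quantitative termination problem for one-counter MDPs, which goes back to \citet{Brazdil2010} and whose value can be approximated \citep{Brazdil2013}. We show that it is undecidable as well. With nonnegative costs, total-cost quantile and CVaR problems are decidable \citep{Haase2015,Meggendorfer2022}, so mixed signs are essential to our TRC result. For the discounted criterion, approximation algorithms are known for quantile objectives \citep{Brazdil2013b,Randour2017} and for EVaR \citep{Hau2023}. We are not aware of an earlier undecidability result for any entry of \cref{tab:main}. The classical undecidability results in probabilistic planning rely on partial observability \citep{Madani2003}.

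Our proof uses three known ideas. Piecewise-linear recurrences can simulate machines \citep{Koiran1994,Siegelmann1995}. Value iteration can simulate programs built from $\max$, $+$, and $-$ when all numbers are stored relative to a common offset; \citet{Balaji2019} use this to prove that finite-horizon MDPs are EXPTIME-hard. Finally, a geometrically distributed initial reward turns a sequence of values into a single series \citep{Piribauer2020}. These ideas alone do not produce a threshold to compare with, because the offset grows with every maximization by an amount that depends on the simulated computation. The new ingredient is a simulation that \emph{prepays} this growth. It computes the weight of its next zero test ahead of time and subtracts it from the offset, so that the two contributions cancel exactly.

\textbf{Notation.} Random variables carry a tilde, and vectors and matrices are set in bold. We write $[x]_+=\max\{x,0\}$ and apply this operation to vectors componentwise. The indicator of a condition is $\mathbb{I}\{\cdot\}$. Complete proofs are in the appendix.

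\section{Background on risk-averse MDPs}
\label{sec:background}

\paragraph{Markov decision processes}
An MDP consists of finite sets of states and actions, rational transition probabilities $p(s,a,s')$, rational rewards $r(s,a,s')$, and an initial state $s_0$. Policies $\pi$ may be randomized and history-dependent. A \emph{sink} $e$ is an absorbing state with reward $0$. The MDP is \emph{transient} if the expected time to reach $e$ is finite for every policy and every starting state. The return is
\[
\tilde x \;=\; \sum_{t=0}^{\infty}\gamma^t\, r(\tilde s_t,\tilde a_t,\tilde s_{t+1}),
\]
where $\gamma\in(0,1)$ under the discounted criterion. Under TRC, $\gamma=1$ and the MDP must be transient. When we say that the process \emph{stops} with some reward, we mean that it collects this reward on a transition to an auxiliary state, which leads to $e$ with reward $0$.

\paragraph{Risk measures}
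For a risk level $\alpha\in(0,1)$, we use the standard definitions for rewards \citep{Rockafellar2000,AhmadiJavid2012}:
\begin{align}
\VaR_\alpha[\tilde x]&=\sup\{\tau\in\mathbb{R} \mid \P[\tilde x<\tau]\le\alpha\}, \label{eq:var}\\
\CVaR_\alpha[\tilde x]&=\sup_{\tau\in\mathbb{R}}\;\bigl(\tau-\alpha^{-1}\,\E[\tau-\tilde x]_+\bigr), \label{eq:cvar}\\
\EVaR_\alpha[\tilde x]&=\sup_{\beta>0}\;-\beta^{-1}\log\bigl(\alpha^{-1}\,\E\exp(-\beta\tilde x)\bigr). \label{eq:evar}
\end{align}
We write $\VaR_\alpha\opt$, $\CVaR_\alpha\opt$, and $\EVaR_\alpha\opt$ for the suprema over all policies. The \emph{threshold problem} asks, given an MDP and a rational $\theta$, whether this optimal value is greater than $\theta$.

\paragraph{Counter machines}
Throughout, $T$ is a Turing machine started on the empty input. It \emph{accepts}, \emph{rejects}, or \emph{runs forever}. Accepting and rejecting machines are recursively inseparable: no algorithm halts on every $T$, answers yes whenever $T$ accepts, and answers no whenever $T$ rejects.

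We store the counters $i,j$ of a two-counter machine in the single number $n=2^i3^j$. The residue $n \bmod 6$ then determines both zero tests, and each instruction multiplies $n$ by $\frac13,\frac12,1,2$, or $3$. In this notation, the existence of a universal two-counter machine reads as follows.

\begin{lemma}[{\citealp[Chapter~14]{Minsky1967}}]\label{lem:minsky}
There are a finite set $\mathcal Q$ with distinct elements $q_0,\reg{acc},\reg{rej}$, a map $I\colon\mathcal Q\times\{0,\dots,5\}\to\mathcal Q\times\{2,3,6,12,18\}$, and a computable map from machines $T$ to integers $n_0\ge1$ with the following property. In the run
\[
(q_{k+1},m_k)=I(q_k,\;n_k \bmod 6),\qquad n_{k+1}=m_kn_k/6,
\]
every $n_k$ is a positive integer. The run reaches $\reg{acc}$ if and only if $T$ accepts, it reaches $\reg{rej}$ if and only if $T$ rejects, and it never leaves either of these two control states.
\end{lemma}

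\section{Simulating Machines with Value Iteration}
\label{sec:core}

This section constructs a fixed MDP whose finite-horizon values reveal the behavior of $T$. All our reductions are built around it.

\subsection{A Recurrence with Prepaid Tests}

We first simulate $T$ by a recurrence of the form
\begin{equation}\label{eq:rec}
\bm z_{t+1}=\bm B\,[\bm A\bm z_t]_+ .
\end{equation}
We call the components of $[\bm A\bm z_t]_+$ \emph{gates}. Their sum will drive the offset in value iteration, and part~(b) of the next lemma controls it.

\begin{lemma}\label{lem:rec}
There are $\bm A\in\Z^{J\times d}$ and $\bm c\in\Z^d$, where $\bm c$ and all rows of $\bm A$ have $\ell_1$-norm at most $5$, and a coordinate $\reg{out}$, with the following property. For each rational $\omega\in(0,1)$ there is a rational $\bm B\in[-64,64]^{d\times J}$, and from each $T$ one can compute a rational $\bm z_0\in[-1,1]^d$, such that the solution of~\eqref{eq:rec} satisfies:
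\begin{enumerate}
\item[(a)] If $T$ runs forever, then $\reg{out}_t=0$ for all $t$. Otherwise $\reg{out}_t=0$ up to some time, after which it is always $1$ if $T$ accepts and always $-1$ if $T$ rejects.
\item[(b)] Let $\kappa:=\omega^6$ and $g_t:=\bm 1\tr[\bm A\bm z_t]_+-\bm c\tr\bm z_t$. Then $|g_t|\le1$ and
\[
\sum_{t=0}^{n-1}\kappa^tg_t\;\le\;0\qquad\text{for all $n$, with equality for infinitely many $n$.}
\]
In particular, $\sum_{t=0}^\infty\kappa^tg_t=0$.
\end{enumerate}
\end{lemma}

The recurrence performs step $k$ of the counter machine in a phase of $n_k+2$ time steps. One register counts down to the end of the phase while another counts up to $n_{k+1}$. All gates but one merely route data. Their sum is linear in $\bm z_t$ and is cancelled by $\bm c\tr\bm z_t$. The remaining gate detects the end of the phase, and it contributes $+1$ to $g_t$ at that moment. To cancel this contribution, a third register builds the number $\kappa^{n_k}$ during the \emph{previous} phase. This number is subtracted from $g_t$ exactly $n_k$ steps before the gate fires. Because $\omega$ only multiplies registers by numbers below one, the bounds on $\bm A$, $\bm B$, and $\bm c$ do not depend on it. We can therefore choose $\omega$ last.

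\subsection{The Core MDP}

Fix $\omega:=1/(4000J)$ and $\kappa:=\omega^6$, and let $\lambda\in\{\kappa,4\kappa\}$. The \emph{core} $\mathcal C_\lambda$ is an MDP with zero rewards. It has $2d$ \emph{register states} $(i,\sigma)$, with $i\in\{1,\dots,d\}$ and $\sigma\in\{-1,1\}$. It also has $J$ \emph{gate states}, a \emph{rebate state}, and an \emph{idle state}. Its initial state is $s\opt:=(\reg{out},1)$.

For $\bm\ell\in\mathbb{R}^d$ with $\|\bm\ell\|_1\le1$, define a distribution $\nu(\bm\ell)$ on register states. It puts mass $|\ell_i|$ on $(i,\operatorname{sign}\ell_i)$ for each $\ell_i\neq0$, and it splits the remaining mass equally between $(1,1)$ and $(1,-1)$. The transitions are:
\begin{itemize}
\item Register state $(i,\sigma)$ moves to gate state $j$ with probability $5\lambda(64+\sigma B_{ij})$, to the rebate state with probability $320\lambda$, and to the idle state otherwise.
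\item Gate state $j$ has two actions. They draw the next state from $\nu(\bm A_{j}/5)$ and from $\nu(\bm 0)$, where $\bm A_j$ is row $j$ of $\bm A$.
\item The rebate state draws the next state from $\nu(-\bm c/5)$, and the idle state from $\nu(\bm 0)$.
\end{itemize}
These probabilities are valid because $|B_{ij}|\le 64$ and $(640J+320)\lambda\le1$. A \emph{round} consists of the two steps from one register state to the next.

The core does not depend on $T$. The machine enters only through the terminal payoff
\[
f(i,\sigma):=\sigma\,(\bm z_0)_i\in[-1,1].
\]
Let $V_n(s)$ be the largest expected value of $f$ after exactly $n$ rounds from the register state $s$, and let $v_n:=V_n(s\opt)$. The following theorem is the main result of this section.

\begin{theorem}\label{thm:core}
The values $v_n$ have the following properties.
\begin{enumerate}
\item[(a)] In $\mathcal C_{\kappa}$, there is an $n$ with $v_n>0$ if and only if $T$ accepts.
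\item[(b)] In $\mathcal C_{4\kappa}$, the number $\Gamma:=\sum_{n=0}^\infty4^{-n}v_n$ is positive if $T$ accepts, negative if $T$ rejects, and zero if $T$ runs forever.
\end{enumerate}
\end{theorem}

The proof shows by induction that
\begin{equation}\label{eq:values}
V_n(i,\sigma)=o_n+\sigma\lambda^n(\bm z_n)_i,
\qquad o_n:=64\lambda\sum_{t=0}^{n-1}\lambda^tg_t,
\end{equation}
and then uses Lemma~\ref{lem:rec}(b) to remove the offset $o_n$.

Part~(b) has a simple interpretation. A geometric horizon that is hidden from the agent amounts to discounting, and the resulting problem is a linear program. If the horizon is announced in advance, the problem becomes undecidable. We show next that a risk measure can play the role of the announcement.

\section{Deciding the Total Reward Criterion}
\label{sec:trc}

This section shows that VaR-TRC and CVaR-TRC are undecidable and that EVaR-TRC is decidable.

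\subsection{VaR and CVaR}

We embed $\mathcal C_{4\kappa}$ in an MDP $\mathcal G$. With probability $1/2$, the initial state of $\mathcal G$ loops and earns $+1$. Otherwise it moves to $s\opt$ and earns $0$. In a register state $s$, the process
\begin{itemize}
\item makes the transition of the core and earns $-1$, with probability $1/2$;
\item moves to a new state $\reg{good}$ and earns $0$, with probability $(1+f(s))/4$;
\item moves to a new state $\reg{bad}$ and earns $0$, with probability $(1-f(s))/4$.
\end{itemize}
In $\reg{good}$ and $\reg{bad}$, the process stops with a \emph{final reward}, which we choose separately for each objective. Let $\tilde y$ be the total reward collected before the final one.

\begin{lemma}\label{lem:gadget}
The MDP $\mathcal G$ is transient. Every policy has $\P[\tilde y=k]=2^{-|k|}/3$ for all $k\in\Z$, and
\[
\max_\pi\;\P^\pi[\tilde y=0\text{ and $\reg{good}$ is reached}]\;=\;\frac16+\frac\Gamma8 .
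\]
\end{lemma}

We then choose final rewards that the objective distinguishes only when $\tilde y=0$. The accumulated reward thus tells the agent how many rounds remain until the only moment that matters.

\begin{theorem}\label{thm:trc}
Fix a rational $\alpha\in(0,1)$. From $T$ one can compute two transient MDPs, each with two actions, rewards in $\{-1,0,1\}$, and a number of states independent of $T$, such that:
\begin{enumerate}
\item[(a)] In the first, $\CVaR_\alpha\opt+\frac34(1-\alpha)$ is positive if $T$ accepts, negative if $T$ rejects, and zero if $T$ runs forever.
\item[(b)] In the second, $\VaR_\alpha\opt\le-1$ if $T$ rejects, and $\VaR_\alpha\opt\ge0$ otherwise.
\end{enumerate}
Hence the threshold problems for CVaR-TRC and VaR-TRC are undecidable, with either a strict or a weak inequality. Moreover, no algorithm approximates $\VaR_\alpha\opt$ in all transient MDPs within any fixed additive error.
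\end{theorem}

\citet{Su2024} define the TRC objective as the inferior limit of the risk of truncated returns. \Cref{app:trc} shows that the undecidability and inapproximability statements also hold under that definition.

Other choices of the final rewards settle several problems that \citet{Piribauer2024} proved Positivity-hard. In a \emph{one-counter MDP}, rewards in $\{-1,0,1\}$ are added to a counter that starts at $1$, and a run \emph{terminates} if the counter reaches $0$. Avoiding termination is known as the energy objective. Given an absorbing goal state, the \emph{partial expectation} is $\E[\tilde x\cdot\mathbb I\{\text{goal reached}\}]$ and the \emph{conditional expectation} is $\E[\tilde x\mid\text{goal reached}]$.

\begin{corollary}\label{cor:counter}
For each relation $\bowtie$ in $\{<,\le,=,\ge,>\}$, it is undecidable whether the maximal termination probability of a one-counter MDP is $\bowtie\frac12$. The same holds for the minimal termination probability. Comparing the maximal partial or conditional expectation with a rational threshold is undecidable as well.
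\end{corollary}

\subsection{EVaR}

The exponential Bellman equations of \citet{Su2024} become polynomial after a change of variable. This gives the one positive risk-averse entry of \cref{tab:main}.

\begin{proposition}\label{prop:evar}
The threshold problem for EVaR-TRC with rational $\alpha$ is decidable.
\end{proposition}

\section{Deciding the Discounted Criterion}
\label{sec:disc}

With discounting, the accumulated reward no longer acts as a counter. In this section, the agent chooses the horizon instead, and we apply Theorem~\ref{thm:core}(a). The difficulty is to make the agent commit to a horizon before it sees how the core evolves.

\subsection{CVaR and EVaR}

\begin{theorem}\label{thm:disc}
Fix rational $\alpha,\gamma\in(0,1)$, and let $\rho$ be $\CVaR_\alpha$ or $\EVaR_\alpha$. From $T$ one can compute a $\gamma$-discounted MDP in which $\rho\opt>0$ if and only if $T$ accepts. The MDP has two actions, rewards in $\{-1,0,1\}$, and a number of states independent of $T$. Hence the threshold problems for discounted CVaR and discounted EVaR are undecidable.
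\end{theorem}

We treat both risk measures at once, in the form used by \citet{Nemirovski2006} for chance constraints. Let $\psi(x)=[1-x]_+$ for CVaR and $\psi(x)=\exp(-x)$ for EVaR. Then
\begin{equation}\label{eq:psi}
\rho[\tilde x]>0\quad\Longleftrightarrow\quad\E\,\psi(\beta\tilde x)<\alpha\ \text{ for some }\beta>0 .
\end{equation}
For EVaR this is immediate from~\eqref{eq:evar}. For CVaR, only $\tau>0$ can give a positive value in~\eqref{eq:cvar}, and we put $\beta=1/\tau$.

In the reduction, the agent may stop the core after any round. It then receives a lottery whose odds depend slightly on $f$. Stopping after $n$ rounds scales the lottery by $\gamma^{2n}$. For each $\beta$, at most one $n$ gives the lottery a scale at which it can satisfy~\eqref{eq:psi}, and stopping at any other time loses more than $f$ can gain. The choice of $\beta$ therefore commits the agent to a horizon.

\subsection{VaR}

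\begin{theorem}\label{thm:discvar}
Fix rational $\alpha,\gamma\in(0,1)$ with $1/\gamma\notin\mathbb N$. From $T$ one can compute a $\gamma$-discounted MDP in which $\VaR_\alpha\opt>\alpha$ if and only if $T$ accepts. The MDP has rewards in $[0,1]$, and its numbers of states and actions are independent of $T$. Hence the threshold problem for discounted VaR is undecidable.
\end{theorem}

Here the horizon is determined by the \emph{target} $\tau$, the amount that the agent still has to earn. We attach rewards to the core so that some target $\tau\in(0,1)$ can be met with probability greater than $1-\tau$ if and only if $T$ accepts. Before entering the core, the agent may take bets that change its target and are exactly fair with respect to $1-\tau$. When $1/\gamma$ is not an integer, these bets lead from the target $\alpha$ to a dense set of targets.

\subsection{Optimal Actions}

One might hope to find an optimal policy without comparing its value with a threshold. This is impossible too. Call an action \emph{optimal} if the optimal value does not decrease when policies are required to start with that action.

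\begin{corollary}\label{cor:action}
For each of the five undecidable entries of \cref{tab:main}, every MDP has an optimal action, but no algorithm finds one in all MDPs.
\end{corollary}

\section{Conclusion and Future Work}

We show that finite, fully observable MDPs with VaR or CVaR objectives cannot be solved exactly under either the discounted or the total reward criterion. For EVaR, the criterion matters: the total-reward problem is decidable and the discounted problem is not. This gives a precise sense in which the objective proposed by \citet{Su2024} is simpler than its alternatives.

Our reductions do not cover the entropic risk measure with a fixed parameter under discounting, or discounted VaR when $1/\gamma$ is an integer. The core is also large, and it would be useful to know how few states suffice for undecidability.

\appendix

\section{Proofs of \cref{sec:core}}

\subsection{Proof of Lemma~\ref{lem:rec}}

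We define a sequence $\bm z_t$ by explicit rules, compute it, and then show that it solves a recurrence of the form~\eqref{eq:rec}.

\paragraph{The rules.}
A \emph{mode} is a triple $\mu=(q,m,j)$ with $q\in\mathcal Q$, $m\in\{2,3,6,12,18\}$, and $j\in\{0,\dots,35\}\cup\{*\}$. The vector $\bm z$ has one coordinate $\chi_\mu$ for each mode, equal to $1$ for the current mode and $0$ for the others. It has seven further coordinates:
\[
\reg{one},\quad\reg{down},\quad\reg{up},\quad\reg{price},\quad\reg{pay},\quad\reg{tick},\quad\reg{out}.
\]
The coordinate $\reg{one}$ always equals $1$. The coordinate $\reg{out}$ is $1$ if the current mode has $q=\reg{acc}$, is $-1$ if it has $q=\reg{rej}$, and is $0$ otherwise. Primes denote values at the next time step. We always set
\[
\reg{tick}'=[2\,\reg{down}-\reg{one}]_+ .
\]
In mode $(q,m,j)$, the other coordinates are updated as follows.
\begin{center}
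\small
\begin{tabular}{lllcccc}
\toprule
Rule & Condition & Next mode & $\reg{down}'+64\,\reg{tick}'$ & $\reg{up}'$ & $\reg{price}'$ & $\reg{pay}'$\\
\midrule
load & $\reg{tick}=1$ & $(I(q,\lfloor j/6\rfloor),\,*)$ & $\reg{up}$ & $\reg{one}$ & $\reg{one}$ & $\reg{price}$\\
pause & $\reg{tick}=0$, $j=*$ & $(q,m,0)$ & $64\,\reg{down}$ & $\reg{up}$ & $\reg{price}$ & $0$\\
count & $\reg{tick}=0$, $j\ne*$ & $(q,m,(j+m)\bmod36)$ & $64\,\reg{down}$ & $2^{-m}\reg{up}$ & $\omega^{m}\reg{price}$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
The load rule is never used with $j=*$. For definiteness, read $\lfloor */6\rfloor$ as $0$.

\paragraph{The trajectory.}
Let $(q_k,m_k,n_k)$ be the run from Lemma~\ref{lem:minsky}, and put $t_0:=0$ and $t_{k+1}:=t_k+n_k+2$. We claim that at time $t_k$,
\begin{equation}\label{eq:inv}
\reg{tick}=1,\quad\reg{down}=\reg{pay}=0,\quad\reg{up}=64^{-n_k},\quad\reg{price}=\kappa^{n_k},\quad q=q_k,\quad j=6n_k\bmod36 .
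\end{equation}
For $k=0$ we take~\eqref{eq:inv}, together with $m=6$, as the definition of $\bm z_0$.

Suppose that~\eqref{eq:inv} holds for $k$. Since $\lfloor j/6\rfloor=n_k\bmod6$, the load rule gives at time $t_k+1$ the mode $(q_{k+1},m_k,*)$ and
\[
\reg{tick}=0,\qquad\reg{down}=64^{-n_k},\qquad\reg{up}=\reg{price}=1,\qquad\reg{pay}=\kappa^{n_k}.
\]
As long as $\reg{down}\le1/64$, the next value of $\reg{tick}$ is $0$ and $\reg{down}$ is multiplied by $64$. Hence $\reg{tick}=0$ and $\reg{down}=64^{\,i-1-n_k}$ at time $t_k+i$ for $i=1,\dots,n_k+1$. At the last of these times $\reg{down}=1$, so $\reg{tick}=1$ and $\reg{down}=0$ at time $t_{k+1}$.

The pause rule is used at time $t_k+1$, and the count rule at the following $n_k$ times. Because $m_kn_k=6n_{k+1}$, at time $t_{k+1}$ we have
\[
\reg{up}=2^{-m_kn_k}=64^{-n_{k+1}},\qquad\reg{price}=\omega^{m_kn_k}=\kappa^{n_{k+1}},\qquad j=6n_{k+1}\bmod36,\qquad\reg{pay}=0 .
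\]
This proves~\eqref{eq:inv} for all $k$, and part~(a) follows from Lemma~\ref{lem:minsky}. The computation also shows that $\reg{tick}\in\{0,1\}$ and $\reg{down},\reg{up},\reg{price},\reg{pay}\in[0,1]$ at all times.

\paragraph{The matrices.}
Write $\reg{tick}^{(1)}:=\reg{tick}$ and $\reg{tick}^{(0)}:=\reg{one}-\reg{tick}$. The gates are the \emph{test gate} $[2\,\reg{down}-\reg{one}]_+$ and the \emph{routing gates}
\[
\bigl[\xi+\chi_\mu+\reg{tick}^{(b)}-2\,\reg{one}\bigr]_+,
\qquad \xi\in\{\reg{one},\reg{down},\reg{up},\reg{price}\},\quad\mu\text{ a mode},\quad b\in\{0,1\}.
\]
The linear forms inside the brackets are the rows of $\bm A$, and each has $\ell_1$-norm at most $5$. Along the trajectory $\xi\in[0,1]$. A routing gate therefore equals $\xi$ when the mode is $\mu$ and $\reg{tick}=b$, and it equals $0$ otherwise.

Once $(\mu,b)$ is fixed, the rules express each new coordinate as a linear combination of $\reg{one},\reg{down},\reg{up},\reg{price}$, plus a multiple of the test gate that does not depend on $(\mu,b)$. In particular, the new values of $\reg{one}$, $\reg{out}$, and the mode indicators are multiples of $\reg{one}$. Place these coefficients on the routing gates of $(\mu,b)$ and on the test gate. This defines a matrix $\bm B$ for which~\eqref{eq:rec} holds. Its entries are among $0$, $\pm1$, $\pm64$, $2^{-m}$, and $\omega^m$.

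\paragraph{The cancellation.}
The routing gates sum to $\reg{one}+\reg{down}+\reg{up}+\reg{price}$. Define $\bm c$ by
\[
\bm c\tr\bm z:=\reg{one}+\reg{down}+\reg{up}+\reg{price}+\reg{pay}.
\]
Then $g_t=\reg{tick}_{t+1}-\reg{pay}_t\in[-1,1]$. In the range $t_k\le t<t_{k+1}$, exactly two terms $\kappa^tg_t$ are nonzero. The first is $-\kappa^{t_k+1}\kappa^{n_k}$, at $t=t_k+1$. The second is $\kappa^{t_k+n_k+1}$, at the later time $t=t_k+n_k+1$. They cancel. The partial sums are therefore never positive, and they vanish at every $n=t_k$. The series converges absolutely, so its sum is $0$. This proves part~(b). \qed

\subsection{Proof of Theorem~\ref{thm:core}}

We first prove~\eqref{eq:values}. For $n=0$ it is the definition of $f$. If it holds for $n$, then the mean of $V_n$ under $\nu(\bm\ell)$ is $o_n+\lambda^n\bm\ell\tr\bm z_n$. With $n$ further rounds to follow, gate state $j$, the rebate state, and the idle state thus have the respective values
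\[
o_n+\tfrac15\lambda^n[\bm A_j\bm z_n]_+,\qquad o_n-\tfrac15\lambda^n\bm c\tr\bm z_n,\qquad o_n .
\]
Averaging over the transition from $(i,\sigma)$ gives
\begin{align*}
V_{n+1}(i,\sigma)
&=o_n+\lambda^{n+1}\sum_{j=1}^J(64+\sigma B_{ij})[\bm A_j\bm z_n]_+-64\lambda^{n+1}\bm c\tr\bm z_n\\
&=o_n+64\lambda^{n+1}g_n+\sigma\lambda^{n+1}(\bm z_{n+1})_i ,
\end{align*}
which completes the induction. In particular, $v_n=o_n+\lambda^n\,\reg{out}_n$.

For part~(a), let $\lambda=\kappa$. By Lemma~\ref{lem:rec}(b), $o_n\le0$ for all $n$, with equality infinitely often. If $T$ does not accept, then $\reg{out}_n\le0$ and so $v_n\le0$ for all $n$. If $T$ accepts, then $v_n=\lambda^n>0$ for every sufficiently large $n$ with $o_n=0$.

For part~(b), let $\lambda=4\kappa$. All series converge absolutely, and
\[
\sum_{n=0}^\infty4^{-n}o_n
=64\sum_{t=0}^\infty\lambda^{t+1}g_t\sum_{n=t+1}^\infty4^{-n}
=\frac{256\,\kappa}{3}\sum_{t=0}^\infty\kappa^tg_t=0 .
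\]
Hence $\Gamma=\sum_n\kappa^n\,\reg{out}_n$, and Lemma~\ref{lem:rec}(a) gives its sign. \qed

\section{Proofs of \cref{sec:trc}}
\label{app:trc}

\subsection{Proof of Lemma~\ref{lem:gadget}}

Let $\tilde n$ be the number of loops in the initial state and $\tilde m$ the number of rounds played in the core, so that $\tilde y=\tilde n-\tilde m$. In the initial state and in each register state, the process continues with probability $1/2$ regardless of the history. Thus $\mathcal G$ is transient, and every policy has $\P[\tilde n=n,\tilde m=m]=2^{-n-m-2}$. Summing over $n-m=k$ gives the law of $\tilde y$.

Condition on $\tilde n=\tilde m=n$. The $n$ rounds then follow the transition probabilities of the core, and $\pi$ induces some policy $\pi_n$ of the core. If $\tilde s$ is the register state after these rounds, then
\[
\P^\pi[\tilde y=0,\ \reg{good}]
=\sum_{n=0}^\infty4^{-n-1}\,\frac{1+\E^{\pi_n}f(\tilde s)}2
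\;\le\;\sum_{n=0}^\infty4^{-n-1}\,\frac{1+v_n}2=\frac16+\frac\Gamma8 .
\]
The agent observes $\tilde n$ before it enters the core. It attains equality by following an optimal $\tilde n$-round policy. \qed

\subsection{Proof of Theorem~\ref{thm:trc}}

Put $\epsilon:=\alpha(1-\alpha)$. Lemma~\ref{lem:gadget} implies that
\begin{equation}\label{eq:facts}
\P[\tilde y<0]=\P[\tilde y=0]=\frac13,\qquad
\E[\tilde y]_+=\E[-\tilde y]_+=\frac23,\qquad
\min_\pi\P^\pi[\tilde y=0,\ \reg{bad}]=\frac16-\frac\Gamma8 .
\end{equation}

\paragraph{Part (a).}
Let the final reward be $0$ in $\reg{good}$, and $\pm1$ with equal probabilities in $\reg{bad}$. Adding this fair coin to an integer $y$ leaves the mean of $[-y]_+$ unchanged if $y\ne0$, and raises it by $1/2$ if $y=0$. In $\mathcal G$ we therefore have
\[
\min_\pi\E^\pi[-\tilde x]_+=\frac23+\frac12\Bigl(\frac16-\frac\Gamma8\Bigr)=\frac34-\frac\Gamma{16}.
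\]
Add a new initial state that enters $\mathcal G$ with probability $\epsilon$ and otherwise stops with reward $0$. Every policy now satisfies
\[
\P[\tilde x<0]\le\epsilon\le\alpha\le1-\epsilon\le\P[\tilde x\le0].
\]
The concave function of $\tau$ in~\eqref{eq:cvar} has left derivative $1-\P[\tilde x<0]/\alpha\ge0$ and right derivative $1-\P[\tilde x\le0]/\alpha\le0$ at zero. It is therefore maximized at $\tau=0$, and
\[
\CVaR_\alpha\opt=-\frac\epsilon\alpha\Bigl(\frac34-\frac\Gamma{16}\Bigr)=-\frac34(1-\alpha)+\frac{1-\alpha}{16}\,\Gamma .
\]
Theorem~\ref{thm:core}(b) gives the claim.

\paragraph{Part (b).}
Let the final reward be $0$ in $\reg{good}$ and $-1$ in $\reg{bad}$. The return is negative exactly when $\tilde y<0$, or when $\tilde y=0$ and $\reg{bad}$ is reached. By~\eqref{eq:facts}, in $\mathcal G$ we have
\begin{equation}\label{eq:ruin}
\min_\pi\P^\pi[\tilde x<0]=\frac12-\frac\Gamma8 .
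\end{equation}
Add a new initial state that enters $\mathcal G$ with probability $\epsilon$, stops with reward $-1$ with probability $\alpha-\epsilon/2$, and otherwise stops with reward $0$. The minimal probability of a negative return becomes $\alpha-\epsilon\Gamma/8$.

If $T$ does not reject, then $\Gamma\ge0$ and the minimizing policy has $\VaR_\alpha[\tilde x]\ge0$. If $T$ rejects, then every policy has $\P[\tilde x\le-1]>\alpha$, because $\tilde x$ is an integer. In that case $\VaR_\alpha\opt\le-1$.

Undecidability follows in both parts, using $\theta=-\frac34(1-\alpha)$ and $\theta=-\frac12$. Multiplying all rewards by $K$ widens the gap in part~(b) to $K$. An approximation with error less than $K/2$ would then decide whether $T$ rejects. \qed

\paragraph{Truncated returns.}
Let $\tilde x_t$ be the sum of the first $t$ rewards. By transience, $\E|\tilde x_t-\tilde x|\to0$ and $\P[\tilde x_t\ne\tilde x]\to0$ under every policy. Hence $\CVaR_\alpha[\tilde x_t]\to\CVaR_\alpha[\tilde x]$, and part~(a) is unchanged. Also $\P[\tilde x_t<0]\to\P[\tilde x<0]$. In part~(b), the value $\sup_\pi\liminf_t\VaR_\alpha[\tilde x_t]$ is thus at least $0$ when $\Gamma>0$ and at most $-1$ when $\Gamma<0$. Recursive inseparability gives the same undecidability and inapproximability conclusions.

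\subsection{Proof of Corollary~\ref{cor:counter}}

For each quantity, we give a rational threshold from which it differs by a number with the sign of $\Gamma$. This suffices by Theorem~\ref{thm:core}(b).

Consider $\mathcal G$ with final rewards in $\{0,-1\}$. The running total first rises and then falls in unit steps. A counter started at $1$ thus reaches $0$ if and only if $\tilde x<0$. By~\eqref{eq:ruin}, the minimal termination probability is $1/2-\Gamma/8$ when $\reg{bad}$ pays $-1$ and $\reg{good}$ pays $0$. When these two rewards are exchanged, Lemma~\ref{lem:gadget} shows that the maximal termination probability is $1/2+\Gamma/8$.

Next, let $\reg{good}$ pay a fair $\pm1$ coin and let $\reg{bad}$ pay $0$. After this reward, let the agent choose between the goal and the sink. It is optimal to choose the goal when the total is positive, so the maximal partial expectation is
\[
\max_\pi\E^\pi[\tilde x]_+=\frac23+\frac12\Bigl(\frac16+\frac\Gamma8\Bigr)=\frac34+\frac\Gamma{16}.
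\]
Finally, enter this MDP with probability $4/7$, and otherwise move to the goal with reward $-1$. The maximal partial expectation becomes $\Gamma/28$. Every policy reaches the goal with a probability in $[3/7,1]$, so the maximal conditional expectation has the sign of $\Gamma$. \qed

\subsection{Proof of Proposition~\ref{prop:evar}}

EVaR is positively homogeneous, so we may assume that $\theta$ and all rewards are integers. Substituting $y=\exp(-\beta)$ in~\eqref{eq:evar} shows that $\EVaR_\alpha\opt>\theta$ if and only if $\E^\pi y^{\tilde x}<\alpha y^\theta$ for some $\pi$ and some $y\in(0,1)$. We claim that this holds if and only if there are $y\in(0,1)$ and $w_s\in[0,\infty]$ such that, with the convention $0\cdot\infty=0$,
\begin{equation}\label{eq:system}
w_e=1,\qquad w_{s_0}<\alpha y^\theta,\qquad
w_s\ge\min_a\sum_{s'}p(s,a,s')\,y^{r(s,a,s')}\,w_{s'}\quad\text{for all }s\neq e .
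\end{equation}
For necessity, take $w_s:=\inf_\pi\E^{\pi,s}y^{\tilde x}$ and condition on the first transition. For sufficiency, follow the stationary policy that attains the minima in~\eqref{eq:system}. With $\tilde x_t$ the sum of the first $t$ rewards, $y^{\tilde x_t}w_{\tilde s_t}$ is then a nonnegative supermartingale. By transience it converges almost surely to $y^{\tilde x}$, and Fatou's lemma gives $\E y^{\tilde x}\le w_{s_0}$.

There are finitely many choices for the set of states with $w_s=\infty$. For each choice, the solvability of~\eqref{eq:system} is a first-order sentence over the ordered field of reals, and such sentences are decidable \citep{Tarski1951}. \qed

\section{Proofs of \cref{sec:disc}}

\subsection{Proof of Theorem~\ref{thm:disc}}

\paragraph{A critical lottery.}
We need positive rationals $p_-,p_0,p_+$ with sum $1$ for which the convex function
\[
h(u):=p_-\,\psi(-u)+p_0+p_+\,\psi(u),\qquad u\ge0,
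\]
has a unique minimizer $u\opt>0$, with $h(u\opt)=\alpha$.

For CVaR, take $(p_-,p_0,p_+)=(\alpha/4,\ \alpha/2,\ 1-3\alpha/4)$. Then $h$ has slope $\alpha-1$ on $[0,1]$ and slope $\alpha/4$ on $[1,\infty)$, and $h(1)=\alpha$.

For EVaR, take $p_-=k^2(1-\alpha)$ and $p_+=(1+k)^2(1-\alpha)$, with a rational $k>0$ small enough that $p_0:=1-p_--p_+>0$. Then $u\opt=\log(1+1/k)$ and $h(u\opt)=1-(\sqrt{p_+}-\sqrt{p_-})^2=\alpha$.

In both cases, put $\Delta(u):=p_-\,(\psi(-u)-1)$. This function is nondecreasing, it is positive for $u>0$, and $0\le\Delta\le h$. Let $\mathcal W:=(\gamma u\opt,\,u\opt/\gamma]$. By convexity,
\[
h(u)\;\ge\;\alpha':=\min\{h(\gamma u\opt),\,h(u\opt/\gamma)\}\;>\;\alpha\qquad\text{for all }u\in[0,\infty)\setminus\mathcal W .
\]
Fix a rational $\delta\in(0,p_0)$ so small that
\begin{equation}\label{eq:delta}
(1-\delta)\,\alpha'\;\ge\;\alpha+\delta\,\Delta(u\opt/\gamma).
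\end{equation}
None of these constants depends on $T$.

\paragraph{The MDP.}
Take the core $\mathcal C_\kappa$, started in $s\opt$, and give each register state $s$ a second action. This action stops with reward $-1$, $0$, or $1$, with the respective probabilities
\[
p_--\delta p_-f(s),\qquad p_0+\delta p_-f(s),\qquad p_+ .
\]
Let $\tilde m\le\infty$ be the number of rounds played before stopping. In this proof, $\tilde s_k$ denotes the register state after $k$ rounds. Conditioning on the history up to the decision to stop gives, for every policy and every $\beta>0$,
\begin{equation}\label{eq:cond}
\E\,\psi(\beta\tilde x)=\E\bigl[h(\tilde u)-\delta f(\tilde s_{\tilde m})\,\Delta(\tilde u)\bigr],\qquad\tilde u:=\beta\gamma^{2\tilde m}.
\end{equation}
On the event $\tilde m=\infty$ we have $\tilde u=0$, and the integrand is read as $h(0)=\psi(0)=1$.

\paragraph{If $T$ accepts.}
By Theorem~\ref{thm:core}(a), there is an $n$ with $v_n>0$. Follow an optimal $n$-round policy, then stop, and take $\beta=u\opt\gamma^{-2n}$. The value of~\eqref{eq:cond} is $\alpha-\delta v_n\Delta(u\opt)<\alpha$. By~\eqref{eq:psi}, $\rho\opt>0$.

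\paragraph{If $T$ does not accept.}
Now $v_n\le0$ for all $n$. Fix a policy and a $\beta>0$. On the event $\tilde u\notin\mathcal W$, the integrand in~\eqref{eq:cond} is at least
\begin{equation}\label{eq:off}
(1-\delta)\,h(\tilde u)\;\ge\;\alpha+\delta\,\Delta(u\opt/\gamma),
\end{equation}
by $\Delta\le h$ and~\eqref{eq:delta}. The interval $\mathcal W$ is half-open and its endpoints have ratio $\gamma^2$. Hence at most one $n\ge0$ satisfies $u_n:=\beta\gamma^{2n}\in\mathcal W$. If there is none, then~\eqref{eq:off} gives $\E\,\psi(\beta\tilde x)\ge\alpha$.

Suppose there is such an $n$. Define $\tilde d:=f(\tilde s_n)$ if $\tilde m=n$, and $\tilde d:=-1$ otherwise. The integrand in~\eqref{eq:cond} is at least $\alpha-\delta\Delta(u_n)\,\tilde d$. On $\tilde m=n$ this follows from $h\ge\alpha$, and on $\tilde m\ne n$ it follows from~\eqref{eq:off} and the monotonicity of $\Delta$.

Let $\tilde k:=\min\{\tilde m,n\}$. Since $V_0=f$ and all values $V_j$ are at least $-1$, we have $\tilde d\le V_{n-\tilde k}(\tilde s_{\tilde k})$. By the Bellman equation, the process $V_{n-k}(\tilde s_k)$ stopped at $\tilde k$ is a supermartingale. Therefore $\E\tilde d\le v_n\le0$, and again $\E\,\psi(\beta\tilde x)\ge\alpha$. The policy and $\beta$ were arbitrary, so~\eqref{eq:psi} gives $\rho\opt\le0$. \qed

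\subsection{Proof of Theorem~\ref{thm:discvar}}

Write $\gamma=a/b$ in lowest terms, so that $a\ge2$. Put $G:=\gamma^2$ and $R:=(1+G)/2$. Choose a positive integer $L$ with
\begin{equation}\label{eq:L}
\alpha L/b\in\Z,\qquad b/L\le(1-\gamma)\min\{\alpha,1-\alpha\},
\end{equation}
and let $\mathcal D:=[0,1-\gamma]\cap L^{-1}\Z$.

\paragraph{Rewards in the core.}
Modify $\mathcal C_\kappa$ as follows. A register state $s$ makes its core transition, with reward $0$, with probability $G$. It stops with reward $R$ with probability $(1-G)(1+f(s))/2$. It stops with reward $GR$ with probability $(1-G)(1-f(s))/2$.

Let $F(\tau):=\sup_\pi\P^\pi[\tilde x\ge\tau]$ for the process started in $s\opt$. If this process stops after $m$ rounds, its return is $G^mR$ or $G^{m+1}R$. A target $\tau\in(G^{n+1}R,\,G^nR]$ is thus met exactly when $m<n$, or when $m=n$ and the larger reward is paid. As in Lemma~\ref{lem:gadget}, the number of rounds is independent of the choices in the core, and for such $\tau$ we get
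\begin{equation}\label{eq:F}
F(\tau)=1-G^n+G^n(1-G)\,\frac{1+v_n}2=1-G^nR+\frac{G^n(1-G)}2\,v_n .
\end{equation}
For $\tau>R$ we have $F(\tau)=0$.

\paragraph{Fair bets.}
The initial state $s_0$ has one action for each $d\in\mathcal D$. Under this action, the process
\begin{itemize}
\item earns $d$ and stays in $s_0$, with probability $\gamma$;
\item stops with reward $d+\gamma$, with probability $1-\gamma-d$;
\item stops with reward $0$, with probability $d$.
\end{itemize}
One further action, $\reg{enter}$, behaves like $d=0$ but moves to $s\opt$ instead of staying in $s_0$.

Let $U(\tau):=\sup_\pi\P^\pi[\tilde x\ge\tau]$ for the process started in $s_0$. Define the excesses
\[
\hat U(\tau):=U(\tau)-[1-\tau]_+,\qquad\hat F(\tau):=F(\tau)-[1-\tau]_+ .
\]
Both are at most $1$ everywhere and at most $0$ for $\tau\le0$. Let $\phi_d(\tau'):=d+\gamma\tau'$. For a target $\tau=\phi_d(\tau')>0$, the supremum of the success probability over policies that start with $d$ is
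\begin{equation}\label{eq:bet}
(1-\gamma-d)\,\mathbb I\{\tau'\le1\}+\gamma\,U(\tau')\;=\;(1-\tau)\,\mathbb I\{\tau'\le1\}+\gamma\,\hat U(\tau').
\end{equation}
For $\reg{enter}$, the same formula holds with $d=0$ and with $F,\hat F$ in place of $U,\hat U$. The value $U(\tau)$ is the largest of these quantities.

\paragraph{If $T$ does not accept.}
All $v_n$ are nonpositive, so~\eqref{eq:F} gives $\hat F\le0$ everywhere. By~\eqref{eq:bet}, $\sup\hat U\le\gamma\,[\sup\hat U]_+$, and hence $\hat U\le0$. For every policy and every $\tau>\alpha$, it follows that $\P[\tilde x<\tau]\ge\min\{\tau,1\}>\alpha$. Thus $\VaR_\alpha\opt\le\alpha$.

\paragraph{If $T$ accepts.}
Take $n$ with $v_n>0$. By~\eqref{eq:F}, $\hat F$ is bounded below by a positive constant on some nonempty open interval $\mathcal O\subset(0,1)$ with right endpoint $G^nR$. Call a nonempty open subinterval of $(0,1)$ \emph{favorable} if $\hat U$ is bounded below on it by a positive constant. Applying~\eqref{eq:bet} to $\reg{enter}$ shows that $\gamma\mathcal O$ is favorable. Each $\phi_d$ with $d\in\mathcal D$ maps $(0,1)$ into itself, and by~\eqref{eq:bet} it maps favorable intervals to favorable intervals.

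It suffices to show that a composition of such maps sends some point of $\gamma\mathcal O$ to $\alpha$. In that case $\alpha$ lies in a favorable interval, so $U(\tau)>1-\alpha$ for some $\tau>\alpha$. Some policy then has $\P[\tilde x<\tau]<\alpha$, which gives $\VaR_\alpha\opt\ge\tau>\alpha$.

Define the grids $\Lambda_t:=\frac{b}{La^t}\,\Z$. Since $a\ge2$, the interval $\gamma\mathcal O$ meets $\Lambda_t$ for some $t$. Suppose that $\tau=bj/(La^t)$ with $j\in\Z$ and $t\ge1$. Because $a$ and $b$ are coprime, there is an $i\in\{0,\dots,b-1\}$ such that $b$ divides $j+ia^{t-1}$. Then $i/L\in\mathcal D$ by~\eqref{eq:L}, and
\[
\phi_{i/L}(\tau)=\frac{j+ia^{t-1}}{La^{t-1}}\in\Lambda_{t-1}.
\]
Repeating this step leads to a point of $\Lambda_0\cap(0,1)$. By~\eqref{eq:L}, this grid also contains $\alpha$.

It remains to move along $\Lambda_0$. Let $\tau\in\Lambda_0\cap(0,1)$. The numbers $d_\pm:=(1-\gamma)\tau\pm b/L$ lie in $L^{-1}\Z$ and satisfy $\phi_{d_\pm}(\tau)=\tau\pm b/L$. By~\eqref{eq:L}, we have $d_+\in[0,1-\gamma]$ if $\tau<\alpha$, and $d_-\in[0,1-\gamma]$ if $\tau>\alpha$. We can therefore move toward $\alpha$ one grid point at a time until we reach it. \qed

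\subsection{Proof of Corollary~\ref{cor:action}}

By \eqref{eq:var}--\eqref{eq:evar}, each of the three risk measures exceeds a number $\theta$ if and only if, for some value of $\tau$ or $\beta$, the law of the return satisfies a certain linear inequality. If a mixture of laws satisfies such an inequality, so does one of its components. Randomizing the first action thus brings no benefit, and one of the finitely many actions is optimal.

Given $T$, let $T'$ be the machine with acceptance and rejection exchanged. Create an initial state with two actions of reward $0$. The first leads to the MDP constructed for $T$ in the relevant theorem, and the second to the MDP constructed for $T'$. The extra step multiplies both optimal values by $\gamma$, because the three risk measures are positively homogeneous. By Theorems~\ref{thm:trc}, \ref{thm:disc}, and~\ref{thm:discvar}, only the first action is optimal if $T$ accepts, and only the second is optimal if $T$ rejects. An algorithm that always returned an optimal action would separate accepting machines from rejecting ones, which is impossible. \qed

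\end{document}
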